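\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}

\title{\bf An Elementary Error Analysis of\\ Minimax Weight Learning for Absorbing MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The MWLA algorithm of Li, Li and Wu estimates the undiscounted return of a policy in an absorbing Markov decision process from $m$ off-policy episodes, each cut off after $H$ steps. We give a short proof of their bound on its mean squared error (MSE). The proof uses Minkowski's inequality and the variance of a sample mean in place of empirical process theory. It also gives more: the statistical error is $O(1/m+e^{-2\lambda_0H})$ for all $m$ and $H$, where $\lambda_0$ controls the tail of the episode length. There is no logarithmic factor, and the function classes need not have finite pseudo-dimension.
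\end{abstract}

\section{Introduction}

In off-policy evaluation, data gathered under one policy are used to estimate the return of another. Marginalized importance sampling does this by weighting each observed reward with a ratio of occupancy measures. For discounted Markov decision processes (MDPs), \citet{liu} and \citet{uehara} learn that ratio from a minimax problem.

\citet{llw} carried the method over to absorbing MDPs, in which rewards are undiscounted and episodes have random, possibly unbounded, lengths. Their algorithm, MWLA, sees at most $H$ steps of each of $m$ episodes. Their main theorem bounds its MSE by an approximation error plus a statistical error. The latter is of order $e^{-2\lambda_0H}+H^2\ln m/m$ for small $H$, and of order $\ln^3m/m$ for large $H$.

The difficulty is that the weight is learned from the data to which it is applied, so the empirical loss has to be controlled uniformly over two function classes. The original proof does this with covering numbers and Pollard's inequality. That inequality needs bounded summands, so the episodes are truncated a second time, and the second truncation level is then optimized.

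We observe that a hypothesis already in the theorem makes these steps unnecessary. The two classes have a summable envelope, and the error of the empirical loss is bilinear in the weight and the discriminator. The error over both classes is therefore dominated by a single series, with fixed summable coefficients, of the errors at pairs of indicator functions. Each of those is the error of an ordinary sample mean. One bias--variance calculation then proves the theorem, with a better rate.

Section \ref{s2} fixes the model and Section \ref{s3} recalls the algorithm. Section \ref{s4} states our bound and, as a consequence, Theorems 4.1 and 4.2 of \citet{llw}. Section \ref{s5} compares the argument with earlier work, and Section \ref{s6} concludes. The Appendix contains the complete proofs, which use no result from the cited papers.

\section{Basic setting}\label{s2}

Consider an MDP $(\mathcal S,\mathcal A,\mathcal R,P,\mu)$ with countable state and action spaces. Under a stationary policy $\pi$ we have $s_0\sim\mu$ and $a_t\sim\pi(\cdot|s_t)$. Given the history up to $x_t\doteq(s_t,a_t)$, the reward $r_t$ has law $\mathcal R(x_t)$, with mean $R(x_t)$, and the state $s_{t+1}$ has law $P(\cdot|x_t)$.

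One state $\xi$ is absorbing and pays no reward. Put $T\doteq\min\{t\ge1:s_t=\xi\}$ and $\X\doteq(\mathcal S\setminus\{\xi\})\times\mathcal A$. Functions $q$ on $\X$ are extended by $q(\xi,a)=0$, and $q(s,\pi)\doteq\sum_a\pi(a|s)q(s,a)$. We write $\E_{\mu,\pi}$ and $\E_{x,\pi}$ for expectations under $\pi$ started from $\mu$ and from the pair $x$. The behavior policy is $\pi_b$ and the target policy is $\pi_e$. Without subscripts, $\E$ and $\Prob$ refer to episodes generated by $\mu$ and $\pi_b$.

The following assumption is in force throughout.

\begin{assumption}\label{a1}
For $\pi\in\{\pi_b,\pi_e\}$, $\sup_{x\in\X}\E_{x,\pi}T<\infty$. Every reward law $\mathcal R(x)$ has second moment at most $\rho^2$, for some constant $\rho\ge0$.
\end{assumption}

\begin{remark}
\citet{llw} impose the first condition uniformly over all policies. They do not list the second among their hypotheses, but they use it in the form $|R|\le R_{\max}$ and $\mathrm{Var}_{\mathcal R(x)}(r)\le R_{\max}^2$ (their Appendix B.2.2), which allows $\rho^2=2R_{\max}^2$. Without a condition of this kind the MSE can be infinite; see Remark \ref{sharp}.
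\end{remark}

The return, the Q-function and the occupancy measure are
\[
R_{\pi}\doteq\E_{\mu,\pi}\sum_{t<T}r_t,\qquad
Q_{\pi}(x)\doteq\E_{x,\pi}\sum_{t<T}r_t,\qquad
d_\pi(x)\doteq\E_{\mu,\pi}\sum_{t<T}\one_x(x_t),
\]
where $\one_x$ is the indicator of $x\in\X$ and sums over time start at $t=0$. By Assumption \ref{a1}, $Q_{\pi_e}$ is bounded. Conditioning on the first step gives
\begin{equation}\label{bellman}
Q_{\pi_e}(x)=R(x)+\sum_{s'}P(s'|x)Q_{\pi_e}(s',\pi_e),\qquad
R_{\pi_e}=\E_{s\sim\mu}Q_{\pi_e}(s,\pi_e).
\end{equation}
When $d_{\pi_e}$ vanishes wherever $d_{\pi_b}$ does, $w_{\pi_e/\pi_b}$ denotes their ratio, so that $w_{\pi_e/\pi_b}\,d_{\pi_b}=d_{\pi_e}$.

\section{Minimax Weight Learning for absorbing MDPs (MWLA)}\label{s3}

Write $z_t=(s_t,a_t,r_t,s_{t+1})$. The data are the transitions $z_t^i$, $t<T_i\wedge H$, of $m$ independent episodes under $\pi_b$, where $H\ge1$ is an integer. For a function $f$ of one transition, let
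\[
\Phi(f)\doteq\E\sum_{t<T}f(z_t),\qquad
\hat\Phi_m(f)\doteq\frac1m\sum_{i=1}^m\sum_{t<T_i\wedge H}f(z_t^i).
\]
We only use functions with $|f|$ at most a constant times $1+|r|$. For these, $\Phi(|f|)<\infty$ by Assumption \ref{a1}. Given bounded functions $w,q$ on $\X$ and $z=(s,a,r,s')$, set
\[
f_w(z)\doteq w(s,a)\,r,\qquad g_{w,q}(z)\doteq w(s,a)\big[q(s',\pi_e)-q(s,a)\big].
\]
The loss and its empirical version are
\[
L(w,q)\doteq\Phi(g_{w,q})+\E_{s\sim\mu}q(s,\pi_e),\qquad
\hat L_m(w,q)\doteq\hat\Phi_m(g_{w,q})+\E_{s\sim\mu}q(s,\pi_e).
\]
For a weight class $\W$ and a discriminator class $\Q$, MWLA computes
\[
\hat w_m\in\operatorname*{argmin}_{w\in\W}\,\sup_{q\in\Q}\hat L_m(w,q)^2,\qquad
\hat R_{\pi_e,m}\doteq\hat\Phi_m(f_{\hat w_m}).
\]
These are the definitions of \citet{llw}, with visit counts written out as sums over time. As in that paper, the definition presupposes a measurable choice of minimizer.

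The loss has two known properties, which we prove in Appendix \ref{appA}.

\begin{lemma}\label{identity}
For bounded $w$,
\begin{equation}\label{value}
\Phi(f_w)-R_{\pi_e}=-L(w,Q_{\pi_e}).
\end{equation}
If in addition $w\,d_{\pi_b}=d_{\pi_e}$, then $L(w,q)=0$ for every bounded $q$.
\end{lemma}

\section{MSE bound of the estimated return}\label{s4}

The quality of the two classes is measured by
\[
\varepsilon\doteq\inf_{w\in\W}\sup_{q\in\Q}|L(w,q)|,\qquad
\eta\doteq\sup_{w\in\W}\inf_{q\in\Q}|L(w,Q_{\pi_e}-q)|.
\]
If $Q_{\pi_e}\in\Q$, then $\eta=0$. If $w_{\pi_e/\pi_b}\in\W$, then $\varepsilon=0$ by Lemma \ref{identity}.

\begin{theorem}\label{main}
Assume that
\begin{enumerate}[1)]
\item every function in $\W\cup\Q$ is bounded in absolute value by one function $G$ with $\Lambda_1\doteq\sum_{x\in\X}G(x)<\infty$;
\item $M_0\doteq\E e^{\lambda_0T}<\infty$ for some $\lambda_0>0$.
\end{enumerate}
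Then, for all $m,H\ge1$,
\begin{equation}\label{bound}
\Big(\E\big[(\hat R_{\pi_e,m}-R_{\pi_e})^2\big]\Big)^{1/2}
\le\varepsilon+\eta+(\rho\Lambda_1+2\Lambda_1^2)\,\delta,
\qquad
\delta^2\doteq\frac1{\lambda_0^2}\Big(\frac{4M_0}{m}+M_0^2e^{-2\lambda_0H}\Big).
\end{equation}
\end{theorem}

The bounds of \citet{llw} are phrased in terms of the positive root $H_m$ of $2mu^2+2\ln m\ln u-\ln m=0$. For $m\ge2$ the left side increases from $-\infty$ to $\infty$ on $(0,\infty)$, so the root exists and is unique. For $m=1$ there is no positive root.

\begin{theorem}\label{original}
Under the hypotheses of Theorem \ref{main}, there is a constant $C$, depending only on $\rho,\Lambda_1,\lambda_0$ and $M_0$, such that the following hold for $m\ge2$ and $H\ge1$.
\begin{enumerate}[1)]
\item If $M_0e^{-\lambda_0H}>H_m$, then
\[
\E\big[(\hat R_{\pi_e,m}-R_{\pi_e})^2\big]\le C\Big(e^{-2\lambda_0H}+\frac{H^2\ln m}{m}\Big)+3\varepsilon^2+3\eta^2.
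\]
\item If $M_0e^{-\lambda_0H}\le H_m$, then
\[
\E\big[(\hat R_{\pi_e,m}-R_{\pi_e})^2\big]\le C\,\frac{\ln^3m}{m}+3\varepsilon^2+3\eta^2.
\]
If also $Q_{\pi_e}\in\Q$ and $w_{\pi_e/\pi_b}\in\W$, the right side reduces to $C\ln^3m/m$.
\end{enumerate}
\end{theorem}

Theorem 4.1 of \citet{llw} is the case $Q_{\pi_e}\in\Q$ of this statement, with $8\varepsilon^2$ in place of $3\varepsilon^2$. Their Theorem 4.2 is the case $Q_{\pi_e}\notin\Q$, with $16\varepsilon^2+4\eta^2$ in place of $3\varepsilon^2+3\eta^2$. Both therefore follow in full. Their further hypotheses, that $\W$ and $\Q$ have finite pseudo-dimensions and that $w_{\pi_e/\pi_b}$ is bounded, are not needed.

\begin{remark}
By \eqref{bound}, any truncation level $H\ge\ln m/(2\lambda_0)$ makes the statistical part of the MSE $O(1/m)$.
\end{remark}

\begin{remark}\label{sharp}
Neither rate in $\delta^2$ can be improved. Take one non-absorbing state, one action, $\W=\{1\}$ and $\Q=\{Q_{\pi_e}\}$, so that $\varepsilon=\eta=0$.
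\begin{enumerate}[(1)]
\item If $T=1$ and the reward has mean $1$ and variance $\sigma^2$, the MSE is $\sigma^2/m$. The case $\sigma^2=\infty$ shows that bounded mean rewards alone give no MSE bound.
\item If the reward is $1$ and the episode survives each step with probability $e^{-\lambda}$, the bias has absolute value $e^{-\lambda H}/(1-e^{-\lambda})$. Every $\lambda>\lambda_0$ is admissible, so the exponent $2\lambda_0$ cannot be increased.
\end{enumerate}
\end{remark}

\section{Connections to related work}\label{s5}

The closest work is \citet{llw}, which contains the only earlier proof of these bounds that we know. The estimator, the envelope condition and the exponential moment condition are theirs. Their proof rests on six lemmas and two quoted theorems: a tail inequality from \citet{pollard} and a covering bound for classes of finite pseudo-dimension. The factor $\ln^3m$ is the product of one logarithm from the covering argument and the square of the auxiliary truncation level. For the reward terms they already use coordinatewise second moments. Our point is that a coordinatewise estimate handles the minimax loss too.

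The deterministic part of our argument is not new. For discounted MDPs, the two statements of Lemma \ref{identity} and the resulting bound on the evaluation error by the minimax loss appear in Section 4 of \citet{uehara}, who build on \citet{liu}. The absorbing versions are in \citet{llw}. We compare the empirical and population minima in the usual way for empirical risk minimization.

Bounding a supremum by a sum of coordinate errors is also a classical device. It gives the estimate $\E\|\hat p-p\|_1\le m^{-1/2}\sum_k\sqrt{p_k}$ for the empirical law $\hat p$ of a sample from a discrete law $p$, and it underlies the sufficiency part of the Borisov--Durst theorem; see \citet{dudley}, \citet{bk} and \citet{ckw}. Here we apply it to a bilinear form, and the envelope supplies the summability.

\section{Conclusions and discussions}\label{s6}

Under a summable envelope, the error analysis of MWLA reduces to the bias and variance of one truncated sample mean. This gives the bounds of \citet{llw} under fewer hypotheses and without logarithmic losses. The constant in the MSE grows like $\Lambda_1^4$, a factor that is also present in the original proof. Classes on an infinite space that are only uniformly bounded fall outside both their theorem and ours.

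\appendix
\bigskip
\noindent{\Large\bf Appendix}

\section{Proof of the Lemma in Section \ref{s3}}\label{appA}

By \eqref{bellman}, $r_t+Q_{\pi_e}(s_{t+1},\pi_e)-Q_{\pi_e}(x_t)$ has mean zero given the history up to $x_t$. That history determines $w(x_t)\one_{\{T>t\}}$. Multiplying the two, taking expectations and summing over $t$ gives $\Phi(f_w)+\Phi(g_{w,Q_{\pi_e}})=0$. With the second equality in \eqref{bellman}, this is \eqref{value}.

If $w\,d_{\pi_b}=d_{\pi_e}$, then
\[
\Phi(g_{w,q})=\sum_{x\in\X}d_{\pi_e}(x)\Big[\sum_{s'}P(s'|x)q(s',\pi_e)-q(x)\Big]
=\E_{\mu,\pi_e}\sum_{t<T}\big[q(x_{t+1})-q(x_t)\big].
\]
Since $q(x_T)=0$, the right side telescopes to $-\E_{s\sim\mu}q(s,\pi_e)$. Hence $L(w,q)=0$.\hfill$\square$

\section{Proof of Theorems in Section \ref{s4}}

Write $\Delta\doteq\hat\Phi_m-\Phi$, and $\|Y\|\doteq(\E Y^2)^{1/2}$ for a random variable $Y$. Theorem \ref{main} is proved in \ref{B1} and \ref{B2}.

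\subsection{Decomposition}\label{B1}

For $x,y\in\X$, let $f_x\doteq f_{\one_x}$ and $g_{x,y}\doteq g_{\one_x,\one_y}$. Then $|f_x|\le|r|$. Also $|g_{x,y}|\le1$, because $\one_y(s',\pi_e)$ and $\one_y(s,a)$ both lie in $[0,1]$. For $w\in\W$ and $q\in\Q$,
\[
f_w=\sum_xw(x)f_x,\qquad g_{w,q}=\sum_{x,y}w(x)q(y)g_{x,y}.
\]
These series are dominated by $\Lambda_1|r|$ and $\Lambda_1^2$, so $\Delta$ may be applied term by term. Hence, simultaneously for all $w\in\W$ and $q\in\Q$,
\begin{align}
|\Delta(f_w)|&\le U\doteq\sum_xG(x)\,|\Delta(f_x)|,\label{U}\\
|\hat L_m(w,q)-L(w,q)|=|\Delta(g_{w,q})|&\le V\doteq\sum_{x,y}G(x)G(y)\,|\Delta(g_{x,y})|.\label{V}
\end{align}
By \eqref{V}, the definition of $\hat w_m$, and \eqref{V} again,
\[
\sup_{q\in\Q}|L(\hat w_m,q)|\le\inf_{w\in\W}\sup_{q\in\Q}|\hat L_m(w,q)|+V\le\varepsilon+2V.
\]
For every $q\in\Q$ we have $L(\hat w_m,Q_{\pi_e})=L(\hat w_m,q)+L(\hat w_m,Q_{\pi_e}-q)$, so $|L(\hat w_m,Q_{\pi_e})|\le\varepsilon+2V+\eta$. Now \eqref{value} and \eqref{U} give
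\begin{equation}\label{pathwise}
|\hat R_{\pi_e,m}-R_{\pi_e}|=\big|\Delta(f_{\hat w_m})-L(\hat w_m,Q_{\pi_e})\big|\le\varepsilon+\eta+U+2V.
\end{equation}

\subsection{Evaluation}\label{B2}

Let $p_t\doteq\Prob(T>t)$. By Markov's inequality, $p_t\le M_0e^{-\lambda_0(t+1)}$.

\begin{lemma}\label{mean}
Let $f$ be a fixed function and $Y_t\doteq f(z_t)\one_{\{T>t\}}$. If $\|Y_t\|\le b\sqrt{p_t}$ for all $t$, then $\|\Delta(f)\|\le b\,\delta$.
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, $\E|Y_t|\le b\,p_t$. The variable $\hat\Phi_m(f)$ is the average of $m$ independent copies of $\sum_{t<H}Y_t$, and $\Phi(f)=\sum_{t\ge0}\E Y_t$. Splitting into variance and squared bias, and using Minkowski's inequality for the variance,
\[
\|\Delta(f)\|^2=\frac1m\mathrm{Var}\Big(\sum_{t<H}Y_t\Big)+\Big(\sum_{t\ge H}\E Y_t\Big)^2
\le\frac{b^2}{m}\Big(\sum_{t\ge0}\sqrt{p_t}\Big)^2+b^2\Big(\sum_{t\ge H}p_t\Big)^2.
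\]
Since $\sum_{t\ge k}e^{-c(t+1)}\le e^{-ck}/c$ for $c>0$, the last two sums are at most $2\sqrt{M_0}/\lambda_0$ and $M_0e^{-\lambda_0H}/\lambda_0$.
\end{proof}

The lemma applies to each $g_{x,y}$ with $b=1$. It applies to each $f_x$ with $b=\rho$, because conditioning on the history up to $x_t$ gives $\E[r_t^2\one_{\{T>t\}}]\le\rho^2p_t$. Minkowski's inequality for the nonnegative series in \eqref{U} and \eqref{V} then yields
\[
\|U\|\le\rho\Lambda_1\delta,\qquad\|V\|\le\Lambda_1^2\delta.
\]
Taking norms in \eqref{pathwise} proves Theorem \ref{main}.\hfill$\square$

\subsection{Proof of Theorem \ref{original}}

By \eqref{bound}, the MSE is at most $3\varepsilon^2+3\eta^2+3(\rho\Lambda_1+2\Lambda_1^2)^2\delta^2$, so it remains to bound $\delta^2$. As $m\ge2$, we have $2\ln m\ge1$. Thus $1/m\le2H^2\ln m/m$, which gives part 1).

In part 2), $M_0^2e^{-2\lambda_0H}\le H_m^2$. Either $H_m^2\le1/m$, or else the equation for $H_m$ gives
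\[
H_m^2=\frac{(1-\ln H_m^2)\ln m}{2m}\le\frac{(1+\ln m)\ln m}{2m}.
\]
In both cases $1/m$ and $H_m^2$ are at most $8\ln^3m/m$, which gives the stated bound. The last assertion holds because $\varepsilon=\eta=0$ under its hypotheses.\hfill$\square$

\end{document}
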